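\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Heat Death of Arbitrary Networks in Closed-Loop Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generative models are increasingly trained on corpora that contain their own output. Marchi, Soatto, Chaudhari and Tabuada showed that sampling at a temperature $T\ne1$ drives this loop towards a ``heat death'', in which some outputs disappear and the others become equally likely. Their theorem and its successors assume that the model reproduces its training distribution almost exactly. A network with far fewer parameters than outputs need not do so.

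We remove this assumption. We allow any architecture, and ask only that retraining does not increase the training loss and that it tunes the scale of the logits. If the temperature acts on the output as a whole, then for every $T\neq 1$ the model and the corpus converge almost surely to a dead state. For $T\in[1/2,2]$, the ratio of human to synthetic data that protects every network has exact order $|1-T|\log n$, where $n$ is the number of outputs.

For autoregressive networks, which are tempered token by token, the answer has two sides. When $T$ is close to $1$, all networks follow the same law: multiplying the size of the corpus by $r$ acts approximately as multiplying the logits by $r^{1/T-1}$. Heat death again follows almost surely. On the other hand, for every $T\ne1$ there is a network with long outputs which, under exact maximum-likelihood training, stays away from the dead states forever with high probability.
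\end{abstract}

\maketitle

\section{Introduction}
The output of generative models now makes up a growing part of the web, from which their successors are trained. This feedback can degrade the models, a phenomenon known as model collapse~\cite{shumailov,alemohammad}.

We study the version of the loop in which data accumulate: generated samples are added to the corpus and nothing is discarded. With an unbiased sampler, accumulation is benign for linear regression~\cite{gerstgrasser}, exponential families~\cite{dey} and regular parametric models~\cite{barzilai}, although not for all families~\cite{barzilai}. Local stability under a fixed share of real data is proved in~\cite{bertrand}. Deployed samplers, however, are usually biased by a temperature $T$.

Marchi, Soatto, Chaudhari and Tabuada~\cite{marchi24} proved that any such bias makes the loop degenerate. Their analysis replaces the network by the empirical distribution of the corpus plus an error of size at most $\delta$. It is informative only when $\delta$ is small compared with the bias. The same device is used in~\cite{gharesifard,marchi26} to bound the amount of human data that stabilizes the loop. The theorem of~\cite{marchi26} needs a human-to-synthetic ratio of at least $n^2/T$, where $n$ is the number of outputs, and that paper names the minimal ratio as an open question. For actual networks, drift under temperature has been observed in experiments~\cite{benati}, and self-training has been found to act mainly as a change of temperature~\cite{sumit}. There is theory for the direction of a self-training update~\cite{goyal}, and for exact fitting, where successive temperatures multiply~\cite{li}.

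This leaves open whether heat death is a fact about networks or only about lookup tables. The fitting error of a network is systematic and need not be small, so it might cancel the bias of the sampler. We answer the question with no assumption on expressivity, smoothness or identifiability. Specifically: 1) When the temperature acts on the whole output, as in~\cite{marchi24}, every network dies at every $T\ne1$, and the convergence is exact (Theorem~\ref{thm:death}). 2) In the same setting, the worst-case ratio of human to synthetic data needed to prevent degradation has order $|1-T|\log n$ (Theorem~\ref{thm:human}). 3) For autoregressive networks and $T$ near $1$, the loop itself enforces the accuracy that earlier work assumed. Temperature then compounds at a universal rate, and every network dies (Theorems~\ref{thm:compound} and~\ref{thm:token}). 4) The restriction on $T$ cannot be dropped: at every $T\ne1$ some autoregressive network escapes heat death (Theorem~\ref{thm:motion}).

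The main tool is a free energy that couples the corpus to the model. It is modeled on the entropy-perturbed potentials used for stochastic fictitious play~\cite{hofbauer}. We also borrow the one-step inequality behind follow-the-leader algorithms~\cite{kalai}, the optimality condition of temperature scaling~\cite{guo}, and the pseudo-orbit view of stochastic approximation~\cite{benaim}.

\section{Notation}
\begin{itemize}
\item $\Delta^n$ is the set of probability vectors on $n$ points, and $\mathbf 1_y$ is the point mass at $y$. Operations on vectors act entrywise, $\ip{x}{f}=\sum_yx(y)f(y)$, and $\norm{\cdot}$ and $\dist$ refer to the $1$-norm.
\item $H(x,p)=-\ip{x}{\log p}$ is the cross-entropy, $H(x)=H(x,x)$ is the entropy, and $\KL{x}{p}=H(x,p)-H(x)$. We freely use the standard bounds
\[\norm{x-p}^2\le2\,\KL{x}{p},\qquad \sum_y\big(\sqrt{x(y)}-\sqrt{p(y)}\big)^2\le\KL{x}{p}.\]
\item $H_\beta(\theta)=(1-\beta)^{-1}\log\sum_i\theta_i^\beta$ is the R\'enyi entropy. It is nonincreasing in $\beta$ and lies in $[0,\log n]$ for $\theta\in\Delta^n$.
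\item A probability vector is \emph{flat} if it is uniform on its support.
\item $c$ and $C$ are positive constants that may change from line to line. They are universal unless we say otherwise.
\item ``The law of large numbers'' refers to martingale differences with bounded conditional variances, and a.s.\ means almost surely.
\end{itemize}

\section{Closed-Loop Learning with a Network}
Outputs are strings of $L\ge1$ tokens from a vocabulary of size $V\ge2$. We write $\Y$ for the set of outputs, $n=V^L$ for its size, and $\Lambda=\log n$. A \emph{context} is a string of length less than $L$. A \emph{model} $p$ assigns a next-token distribution $p_c\in\Delta^V$ to each context $c$, and so defines the probability vector $p(y)=\prod_tp_{y_{<t}}(y_t)$. Conversely, any $x\in\Delta^n$ has prefix masses $x(c)$, and conditionals $x_c$ where $x(c)>0$.

A \emph{network} is an arbitrary set of models with positive entries, for instance those expressed by a given transformer as its weights vary.

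\subsection{Sampling at a temperature}
For $\theta\in\Delta^V$ and $s>0$, let $\theta^{[s]}=\theta^s/\sum_i\theta_i^s$. For a model $p$, let $p^{[s]}$ have the conditionals $p_c^{[s]}$; this multiplies all logits by $s$. Sampling at temperature $T$ means sampling from $\tau(p)=p^{[\beta]}$, where throughout
\[\beta=1/T,\qquad \eps=\beta-1\ne0.\]
The case $L=1$ is a single softmax over $n$ outputs. This is the softmax setting of~\cite{marchi24}, and it covers any model whose temperature acts on the output as a whole. The case $L>1$ is the token-by-token tempering used by language models.

\subsection{The learning loop}
The corpus starts with $\ell\ge1$ outputs $Y_1,\dots,Y_\ell$. At each time $k\ge\ell$, a training rule selects a model $p_k$ from the network, and a new output is generated:
\begin{equation}\label{eq:loop}
x_k=\frac1k\sum_{i\le k}\mathbf 1_{Y_i},\qquad q_k=\tau(p_k),\qquad \operatorname P(Y_{k+1}=y\mid\F_k)=q_k(y).
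\end{equation}
Here $\F_k$ is the history up to and including $p_k$. The rule may be randomized and may use the whole history. In~\cite{marchi24}, $x_k$ and $p_k$ are called $\Theta^*(k)$ and $\Theta(k)$.

\subsection{Problem statement}
Call $u\in\Delta^n$ \emph{dead} if $u_c$ is flat whenever $u(c)>0$, and let $\D$ be the finite set of dead states. A dead state has no preference among the continuations that it still allows. For $L=1$, the dead states are the uniform distributions on subsets of $\Y$. We ask whether $x_k$ and $p_k$ converge to a dead state for every network, and how much human data prevents degradation.

\section{A general class of training rules}
We first record how tempering changes likelihoods. We then state our only assumption, check that ordinary training satisfies it, and derive a criterion for heat death.

\subsection{Temperature}
For a model $p$ with $q=\tau(p)$, define on the support of $p$
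\begin{gather*}
S_p(y)=\log p(y)+\sum_tH(p_{y_{<t}}),\\
b_p(y)=\sum_tH_\beta(p_{y_{<t}}),\qquad r_p(y)=\sum_t\KL{p_{y_{<t}}}{q_{y_{<t}}}.
\end{gather*}
Both sums of entropies lie in $[0,\Lambda]$, and $\ip{x}{r_p}=\sum_cx(c)\KL{p_c}{q_c}$.

\begin{lemma}\label{lem:id}
We have $S_p=\partial_s\log p^{[s]}|_{s=1}$, $\ip{p}{S_p}=0$, and
\begin{equation}\label{eq:ratio}
\log(q/p)=\eps(\log p+b_p)=\eps S_p-r_p .
\end{equation}
If $p$ is positive, then for every $x\in\Delta^n$,
\begin{equation}\label{eq:pyth}
\KL{x}{q}=\KL{x}{p}+\ip{x}{r_p}-\eps\ip{x}{S_p}.
\end{equation}
\end{lemma}
\begin{proof}
For one token, $\partial_s\log\theta^{[s]}|_{s=1}=\log\theta+H(\theta)$, which has mean zero under $\theta$. Also $\log(\theta^{[\beta]}/\theta)=\eps(\log\theta+H_\beta(\theta))$. Averaging this under $\theta$ gives $\eps H_\beta(\theta)=\eps H(\theta)-\KL{\theta}{\theta^{[\beta]}}$. Summing over tokens proves the first claims, and averaging~\eqref{eq:ratio} under $x$ proves~\eqref{eq:pyth}.
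\end{proof}

By~\eqref{eq:ratio}, $p^{[s]}(y)\le n^{|s-1|}p(y)^s$. Hence $(p,s)\mapsto p^{[s]}$ is a well-defined continuous map from $\Delta^n\times(0,\infty)$ to $\Delta^n$, boundary included. For $s\ne1$, the fixed points of $p\mapsto p^{[s]}$ are exactly the dead states.

\subsection{Training}
The following assumption is in force for the rest of the paper.

\begin{assumption}\label{ass}
There is $a\ge0$ such that, with $e_k=ak^{-1/4}$, a.s.\ for all $k\ge\ell$:
\begin{enumerate}
\item (Descent) $H(x_{k+1},p_{k+1})\le H(x_{k+1},p_k)+e_k/(k+1)$.
\item (Calibration) $|\ip{x_k}{S_{p_k}}|\le e_k$.
\end{enumerate}
\end{assumption}

Descent says that the new model fits the current corpus no worse than the previous model does. Calibration says that rescaling the logits brings no first-order gain. Equivalently, the training loss equals the mean predictive entropy on the training data, as in temperature scaling~\cite{guo}. In particular,
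\begin{equation}\label{eq:bounded}
0\le H(x_k,p_k)\le\Lambda+e_k .
\end{equation}
Neither condition requires a good fit or a global optimum. Calibration excludes trivial rules, such as never changing the model.

\begin{lemma}\label{lem:real}
Suppose that the network contains $p^{[s]}$ for all $s>0$ whenever it contains $p$, as it does when its last layer is affine with free weights. Then exact maximum-likelihood training satisfies Assumption~\ref{ass} with $a=0$. For any $a>0$, the assumption also holds for any procedure that starts from the previous model, does not increase the training loss, and ends with a sufficiently accurate minimization over $s$.
\end{lemma}
\begin{proof}
Descent is clear. The function $f(s)=H(x,p^{[s]})$ is nonnegative, convex and smooth on $[0,\infty)$, and $sf'(s)=-\ip{x}{S_{p^{[s]}}}$. At a minimizer in $(0,\infty)$, calibration is exact. If there is none, then $f$ decreases towards $s=0$ or towards $s=\infty$, and $sf'(s)\to0$ in that direction.
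\end{proof}

\subsection{Free energy}
Write $D_k=\KL{x_k}{p_k}$ and $K_k=\KL{x_k}{q_k}$. Given a fixed function $b:\Y\to[0,\Lambda]$, put $g_k=\eps(b_{p_k}-b)$ and define the \emph{free energy}
\begin{equation}\label{eq:F}
F_k=\beta H(x_k,p_k)-H(x_k)-\eps\ip{x_k}{b}=K_k+\ip{x_k}{g_k}.
\end{equation}
The second equality follows from $\log q_k=\beta\log p_k+\eps b_{p_k}$.

Two pathwise inequalities control its increments. First, descent gives
\begin{equation}\label{eq:loss}
(k+1)H(x_{k+1},p_{k+1})\le kH(x_k,p_k)-\log p_k(Y_{k+1})+e_k.
\end{equation}
Second, let $x$ be the empirical vector of $m\ge0$ outputs, let $x^+$ be the empirical vector after adding $y$, and put $\tilde x=(mx+1)/(m+n)\in\Delta^n$. Then
\begin{equation}\label{eq:ent}
(m+1)H(x^+)\ge mH(x)-\log\tilde x(y)-\frac{2n}{m+1}.
\end{equation}
For $m=0$ this reads $0\ge\log n-2n$. For $m\ge1$ and $N=mx(y)$, the difference $(m+1)H(x^+)-mH(x)$ equals
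\[\log\frac{m+1}{N+1}+m\log\Big(1+\frac1m\Big)-N\log\Big(1+\frac1N\Big)\ge\log\frac{m+n}{N+1}-\frac{n-1}{m+1}-\frac1{2m},\]
where $N\log(1+1/N)$ is read as $0$ if $N=0$. This proves~\eqref{eq:ent}.

\begin{lemma}\label{lem:free}
Let $j\ge\ell$, and let $N\ge j$ be a stopping time such that
\begin{equation}\label{eq:leak}
\ip{q_k-x_k}{g_k}\le K_k/2+e_k\qquad\text{for }j\le k<N.
\end{equation}
Then a.s.\ on $\{N=\infty\}$, $x_k$ and $p_k$ converge to the same dead state.
\end{lemma}
\begin{proof}
By~\eqref{eq:loss} and~\eqref{eq:ent},
\[(k+1)F_{k+1}\le kF_k+\log\frac{\tilde x_k(Y_{k+1})}{q_k(Y_{k+1})}+g_k(Y_{k+1})+\beta e_k+\frac{2n}{k+1}.\]
The logarithm has conditional mean $-\KL{q_k}{\tilde x_k}\le0$. Using~\eqref{eq:F} and~\eqref{eq:leak}, we get for $j\le k<N$
\[\E[F_{k+1}\mid\F_k]\le F_k-\frac{K_k}{2(k+1)}+\frac{(\beta+1)e_k}{k+1}+\frac{2n}{(k+1)^2}.\]
The last two terms are summable, and $F_k$ is bounded by~\eqref{eq:bounded}. By the supermartingale convergence theorem, a.s.\ on $\{N=\infty\}$ the sequence $F_k$ converges and $\sum_kK_k/k<\infty$. Fix such a path.

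Calibration and~\eqref{eq:pyth} give
\begin{equation}\label{eq:small}
D_k+\sum_cx_k(c)\KL{(p_k)_c}{(q_k)_c}\le K_k+|\eps|e_k.
\end{equation}
Suppose that $K_k\to0$ and $x_k\to x$ along a subsequence. By~\eqref{eq:small}, $p_k\to x$ along it, and $x_c=x_c^{[\beta]}$ whenever $x(c)>0$. So $x$ is dead. By compactness, for each $\eta>0$ there is $\kappa>0$ such that, for large $k$, $\dist(x_k,\D)\ge\eta$ implies $K_k\ge\kappa$.

We have $\norm{x_i-x_k}\le\eta$ for $k\le i\le(1+\eta/2)k$. So if $k$ is large and $\dist(x_k,\D)\ge2\eta$, then $\sum_{i\ge k}K_i/i\ge\kappa\log(1+\eta/2)$. This can happen only finitely often, and therefore $\dist(x_k,\D)\to0$. Since $\D$ is finite and the steps of $x_k$ tend to zero, $x_k$ converges to some $u\in\D$.

Finally, $F_k=\beta D_k+\eps(H(x_k)-\ip{x_k}{b})$, so $D_k$ converges. Its limit is zero by~\eqref{eq:small}, because $\liminf K_k=0$. Hence $p_k\to u$.
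\end{proof}

\section{Main Results}
The first two subsections treat a temperature acting on the whole output ($L=1$). The other three treat autoregressive networks.

\subsection{Any temperature leads to heat death of any network}

\begin{theorem}\label{thm:death}
Let $L=1$ and $T\ne1$. For every network and every initial corpus, there is a.s.\ a nonempty set $A\subseteq\Y$ such that $x_k$, $p_k$ and $q_k$ all converge to the uniform distribution on $A$. If $T<1$, then moreover
\begin{equation}\label{eq:finite}
\sum_{k\ge\ell}\frac{\E\norm{\tau(p_k)-p_k}^2}{k+1}\le\eps\,(\log n+11e_\ell).
\end{equation}
\end{theorem}
\begin{proof}
Take $b=0$. Since $L=1$, the function $g_k=\eps H_\beta(p_k)$ is constant on $\Y$, so $\ip{q_k-x_k}{g_k}=0$. Lemma~\ref{lem:free} applies with $N=\infty$, and $q_k$ has the same limit by continuity of $\tau$.

For the second claim, calibration gives $H(x_k,p_k)\ge H(p_k)-e_k$. Hence~\eqref{eq:loss} yields
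\[\E[H(x_{k+1},p_{k+1})\mid\F_k]\le H(x_k,p_k)+\frac{2e_k-\ip{q_k-p_k}{\log p_k}}{k+1}.\]
By~\eqref{eq:ratio}, $\eps\ip{q_k-p_k}{\log p_k}=\KL{q_k}{p_k}+\KL{p_k}{q_k}\ge\norm{q_k-p_k}^2$. Now sum over $k$, using~\eqref{eq:bounded} and $\sum_{k\ge\ell}e_k/(k+1)\le5e_\ell$.
\end{proof}

Limited capacity thus gives no protection, even when the fitting error is much larger than the bias of the sampler. In this generality $A$ need not be a single output when $T<1$, since a network may force several outputs to share a logit. The left side of~\eqref{eq:finite} measures how far the models are from being flat. This bound depends on $n$ only through $\log n$, and it does not require the corpus to be larger than the output space.

\subsection{A logarithmic ratio of human data leads to stability}
Keep $L=1$, and fix a human distribution $h\in\Delta^n$ and a ratio $\mu>0$. In this subsection only, we modify~\eqref{eq:loop}. The initial corpus is drawn independently from $h$. Each later output is, according to an independent coin, a fresh sample from $h$ with probability $\lambda=\mu/(1+\mu)$, and a sample from $q_k$ otherwise. Assumption~\ref{ass} refers to the mixed corpus.

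\begin{theorem}\label{thm:human}
Let $L=1$ and $T\ne1$.
\begin{enumerate}
\item Fix $n,T,h,\mu,a$ and $\eta>0$. With probability tending to one as $\ell\to\infty$, uniformly over networks and training rules,
\[\KL{h}{p_k}\le\KL{h}{p_\ell}+\frac{|1-T|\log n}{\mu}+\eta\qquad\text{for all }k\ge\ell.\]
\item There is a universal $c>0$ with the following property. For all $n\ge100$ and $T\in[1/2,2]$, there are $h$ and a one-parameter network containing $h$ such that, for every $\ell$ and every $\mu<c|1-T|\log n$, a.s.\ $\limsup_k\norm{p_k-h}\ge c$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) In this part, $C$ may depend on $n,T,h,\mu,a$, and $\F_k$ includes the coins. At time $k$, let $N_k(y)$ be the number of human copies of $y$, and let $\nu_k=\ell+\lambda(k-\ell)\ge\lambda k$. Let $m_k$ and $z_k$ be the size and the empirical vector of the synthetic part of the corpus. By Hoeffding's inequality and a union bound, with probability tending to one,
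\begin{equation}\label{eq:good}
|N_k(y)-\nu_kh(y)|\le k^{-1/4}\nu_kh(y)\qquad\text{for all }y\text{ and all }k\ge\ell.
\end{equation}
Take $\ell\ge16$ and stop the process when~\eqref{eq:good} first fails. Before that time, $m_k/\nu_k\le1/\mu+k^{-1/4}$. Also $H(h,p_k)\le C$ by~\eqref{eq:bounded}, so $-\log p_k\le C$ on the support of $h$.

Put $\Gamma=\max(1-T,0)\Lambda$ and $\psi_k=(1-T)H_\beta(p_k)-\Gamma$. Then $-|1-T|\Lambda\le\psi_k\le0$, and~\eqref{eq:ratio} gives $-\log p_k-\Gamma=-T\log q_k+\psi_k$. Define
\[\Phi_k=kH(x_k,p_k)-Tm_kH(z_k)-m_k\Gamma,\qquad W_k=\Phi_k/\nu_k.\]
Thus $\Phi_k=\ip{N_k}{-\log p_k}+Tm_k\KL{z_k}{q_k}+m_k\psi_k$, and so
\begin{equation}\label{eq:W}
W_k\ge H(h,p_k)+\psi_k/\mu-Ck^{-1/4}.
\end{equation}

Let $\xi_{k+1}=-\log p_k(Y_{k+1})$ at a human step, and let $\xi_{k+1}=T\log(\tilde z_k/q_k)(Y_{k+1})+\psi_k$ at a synthetic step. By~\eqref{eq:loss} and~\eqref{eq:ent},
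\[W_{k+1}-W_k\le\frac{\xi_{k+1}-\lambda W_k+e_k+e'_k}{\nu_{k+1}},\]
where $e'_k=2Tn/(m_k+1)$ at synthetic steps and $e_k'=0$ otherwise. Each value of $m_k$ occurs at no more than one synthetic step. Hence
\[\sum_k\frac{e_k+e_k'}{\nu_{k+1}}\le C\ell^{-1/4}+\sum_{m\ge0}\frac{C}{(m+1)(\ell+m)}\le C\ell^{-1/4}.\]
By~\eqref{eq:W},
\[\E[\xi_{k+1}\mid\F_k]\le\lambda H(h,p_k)+(1-\lambda)\psi_k\le\lambda W_k+Ck^{-1/4}.\]
The conditional variance of $\xi_{k+1}$ is at most $C\log^2k$. Doob's inequality now shows that $\sup_k(W_k-W_\ell)\to0$ in probability as $\ell\to\infty$, with bounds that do not involve the network. Since $W_\ell=H(x_\ell,p_\ell)\le H(h,p_\ell)+C\ell^{-1/4}$, the claim follows from~\eqref{eq:W}.

(2) Put $\sigma=\sgn\eps$, $\Lambda'=\Lambda/4$ and $d=\min(1/|\eps|,\Lambda')\ge1$. Split $\Y$ into three groups whose sizes are, within a factor $2$, proportional to $1$, $e^{-\sigma d}$ and $e^{-\sigma\beta\Lambda'}$. This is possible because these numbers differ by a factor of at most $\sqrt n$. Let $E(y)$ equal $0$, $d$ and $\Lambda'$ on the three groups. The network consists of the models proportional to $e^{s\sigma E}$ for $s>0$, and $h$ is the one with $s=1$.

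Use the parameter $t=\sigma(s-1)$. Up to constant factors, the masses of the groups are proportional to
\begin{equation}\label{eq:masses}
1,\qquad e^{td},\qquad e^{(t-|\eps|)\Lambda'}.
\end{equation}
Tempering acts as $t\mapsto\beta t+|\eps|$. The mean $M(t)$ of $E$ is strictly increasing, and $M'(t)$ is the variance of $E$. In particular $M'\ge c\Lambda'^2$ wherever the three masses are comparable.

Consider a path on which $\norm{p_k-h}$ is eventually below a small enough constant. Comparing the first two groups shows that eventually $|t_k|\le1/(2d)\le1/2$. Calibration then gives $\ip{x_k}{E}-M(t_k)\to0$. Let $t=\liminf t_k$ and $t'=\beta t+|\eps|$, so that $t'\ge t+|\eps|/2$. The law of large numbers for $E(Y_k)$ gives a.s.\ $M(t)\ge\lambda M(0)+(1-\lambda)M(t')$, that is,
\[\mu\,(M(t)-M(0))\ge M(t')-M(t)>0.\]
In particular $t>0$ and $t'\ge|\eps|$. We distinguish two cases.

If $|\eps|\Lambda'<1$, then $t'\le2/\Lambda'$, and the masses~\eqref{eq:masses} are comparable on all of $[t,t']$. So $M(t')-M(t)\ge c|\eps|\Lambda'^2$, while $M(t)\le\Lambda'$.

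If $|\eps|\Lambda'\ge1$, then $t\le|\eps|/2$. The interval $[t,t']$ contains $[|\eps|-1/(2\Lambda'),|\eps|]$, where the masses are comparable. So $M(t')-M(t)\ge c\Lambda'$, while $M(t)\le d+C\Lambda'e^{-|\eps|\Lambda'/2}\le C/|\eps|$.

In both cases $\mu\ge c|\eps|\Lambda$. Since $|\eps|\ge|1-T|/2$, this proves the claim.
\end{proof}

In part (2), the maximum-likelihood model $p_\ell$ tends to $h$ as $\ell\to\infty$, so the damage is caused by the loop. The two parts therefore match. For any fixed small tolerance on the excess loss, and $T\in[1/2,2]$, the least ratio that protects every network and every human distribution is $\Theta(|1-T|\log n)$.

\begin{remark}
This determines the order of the ratio asked for in~\cite{marchi26}, in the worst case over networks, when stability means that the loss on human data stays near its initial value. Particular networks may need less. The theorem of~\cite{marchi26} has a different conclusion, contraction towards an equilibrium, which we do not claim. The R\'enyi entropy in~\eqref{eq:W} is the one found in~\cite{goyal} for the direction of a self-training update.
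\end{remark}

\subsection{A small token-level bias leads to compounding temperature}
We return to the loop~\eqref{eq:loop} and allow any $L$. Now $g_k$ depends on the output, and the free energy need not decrease. We first show that the loop forces the network to fit its corpus with an error of order $\eps^2$ in norm. This is negligible next to the drift, which has order $\eps$.

\begin{lemma}\label{lem:fit}
There is a universal $c_0>0$ such that, if $|\eps|\Lambda\le c_0$, the following holds. For every positive model $p$ with $q=\tau(p)$, and all $x,x'\in\Delta^n$ with $x'$ positive,
\[\ip{q}{\log(x'/p)}\le\tfrac12\KL{x}{p}+\eps\ip{x}{S_p}+C(\eps\Lambda)^4+3\norm{x'-x}.\]
\end{lemma}
\begin{proof}
Take $c_0\le\frac12\log2$, so that $|\eps|\le1/2$. For a probability vector $\theta$ on $m$ points, $2\le m\le n$, put $U_\theta=\max(-\log\theta,\log m)$. The set where $U_\theta>\log m+t$ has $\theta$-mass at most $e^{-t}$. Therefore
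\begin{equation}\label{eq:mom}
\ip{\theta}{U_\theta^{\,j}e^{|\eps|U_\theta}}\le C(\log m)^j,\qquad j=2,4.
\end{equation}
Write $U=U_p$, $\rho=q/p$ and $D=\KL{x}{p}$. Then $|S_p|\le U$, and $|\log\rho|\le|\eps|U$ by~\eqref{eq:ratio}. For one token,
\[\KL{\theta}{\theta^{[\beta]}}=\log\ip{\theta}{e^{\eps S_\theta}}\le\ip{\theta}{e^{\eps S_\theta}-1-\eps S_\theta}\le C\eps^2\log^2V\]
by~\eqref{eq:mom}. Hence $0\le r_p\le C\eps^2\Lambda^2$.

Let $f=\min(\rho,3)$ and $\omega=f-1-\eps S_p$. Using $\log t\le t-1$,
\begin{align*}
\ip{q}{\log(x'/p)}&=\ip{q}{\log(\rho/f)}+\ip{q}{\log(x'f/q)}\\
&\le\ip{q}{\log(\rho/f)}+3\norm{x'-x}+\eps\ip{x}{S_p}+\ip{x}{\omega}.
\end{align*}
We have $\rho\ne f$ only where $|\eps|U>1$, so $\log(\rho/f)\le(\eps U)^4$. By~\eqref{eq:mom}, the first term is at most $C(\eps\Lambda)^4$.

It remains to bound $\ip{x}{\omega}$. Where $|\eps|U\le1$ we have $\omega=\rho-1-\log\rho-r_p$, and elsewhere $|\omega|\le3|\eps|U$. So
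\[|\omega|\le C\min(|\eps|U,\eps^2U^2).\]
Also $\ip{p}{\omega}=\ip{p}{f}-1\le0$, which gives $\ip{x}{\omega}\le\sum_y|x-p|\,|\omega|$. We split this sum along the set $B=\{x>9p\}$.

Outside $B$ we have $|x-p|\le4\sqrt p\,|\sqrt x-\sqrt p|$. By Cauchy--Schwarz and~\eqref{eq:mom}, these terms contribute at most $C\eps^2\Lambda^2\sqrt D$.

On $B$ we have $\kappa:=\log(x/p)>2$. The terms $x\kappa-x+p$ are nonnegative on $\Y$ and sum to $D$, so $\sum_Bx\kappa\le2D$ and $x(B)\le D$. Since $U\le2\max(\kappa,U_x)$ on $B$, we have $|\omega|\le C(|\eps|\kappa+\eps^2U_x^2)$ there. By Cauchy--Schwarz and~\eqref{eq:mom} for $x$, the set $B$ contributes at most $C|\eps|D+C\eps^2\Lambda^2\sqrt D$.

For $c_0$ small, the two contributions total at most $D/2+C(\eps\Lambda)^4$.
\end{proof}

\begin{theorem}\label{thm:compound}
The following hold for every network and every initial corpus.
\begin{enumerate}
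\item If $|\eps|\Lambda\le c_0$, there is a random variable $\Xi$, with $\E\,\Xi$ bounded in terms of $n$ and $a$ only, such that a.s.
\[\KL{x_k}{p_k}\le C(\eps\log n)^4+\Xi\,(\ell/k)^{1/4}\qquad\text{for all }k\ge\ell.\]
\item For all $\eta>0$ and $M>1$ there is $\delta=\delta(V,L,a,\eta,M)>0$ such that, if $|\eps|\le\delta$ and $j\ge\ell/\delta$, then with probability at least $1-\eta$,
\[\big\lVert p_k-p_j^{[(k/j)^{\eps}]}\big\rVert\le\eta\qquad\text{whenever }1\le(k/j)^{|\eps|}\le M.\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $C'$ denote constants depending only on $n$ and $a$. Put $\gamma_k=1/(k+1)$, and let $B$ be the term $C(\eps\Lambda)^4$ of Lemma~\ref{lem:fit}. Subtract~\eqref{eq:ent} from~\eqref{eq:loss}, and apply that lemma with $x'=\tilde x_k$, noting that $\norm{\tilde x_k-x_k}\le2n/k$. This gives
\[D_{k+1}\le(1-\gamma_k/2)D_k+\gamma_k\big(B+C'k^{-1/4}+\xi_{k+1}\big),\]
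where $\xi_{k+1}$ is $\log(\tilde x_k/p_k)(Y_{k+1})$ minus its conditional mean. By~\eqref{eq:mom}, its conditional variance is at most $C'\log^2(k+1)$. Define the martingale tails
\[A_k=\sum_{i\ge k}\gamma_i\xi_{i+1},\qquad A'_k=\sum_{i\ge k}\gamma_i(\mathbf 1_{Y_{i+1}}-q_i).\]
Doob's inequality gives $\E\sup_{k\ge m}(|A_k|+\norm{A_k'})^2\le C'\log^2(m+1)/m$. Summing over dyadic blocks, the variable $\Xi_0=\sup_kk^{1/4}(|A_k|+\norm{A'_k})$ satisfies $\E\,\Xi_0^2\le C'$.

The sequence $D_k'=D_k+A_k-2B$ obeys
\[D'_{k+1}\le(1-\gamma_k/2)D'_k+\gamma_k(C'+\Xi_0)k^{-1/4}.\]
Let $\Xi_1=8(C'+\Xi_0)+\ell^{1/4}(\Lambda+a)$. Then $D'_k\le\Xi_1k^{-1/4}$ for $k=\ell$, by~\eqref{eq:bounded}. The bound propagates to all $k$ because $1-3\gamma/8\le(1-\gamma)^{1/4}$ on $[0,1/2]$. This proves (1) with $\Xi=8C'+9\Xi_0+\Lambda+a$.

(2) Put $\Psi_k=\Xi(\ell/k)^{1/4}$, which also bounds $\norm{A'_k}$. By Markov's inequality, it suffices to prove the following pathwise statement.

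\smallskip\noindent
$(*)$ \emph{There is $\delta=\delta(V,L,\eta,M)>0$ such that, if $|\eps|\le\delta$ and $\Psi_j\le\delta$, then $\norm{p_k-x_k}\le\eta$ and $\norm{p_k-p_j^{[(k/j)^\eps]}}\le\eta$ whenever $1\le(k/j)^{|\eps|}\le M$.}
\smallskip

Let $v(x)=xS_x$, with value $0$ where $x(y)=0$. This vector field is continuous on $\Delta^n$ and smooth on each open face. Since $|v(x)(y)|\le x(y)(|\log x(y)|+\Lambda)$, no coordinate of a solution of $\dot x=\pm v(x)$ can reach or leave zero in finite time. Solutions in $\Delta^n$ are therefore unique. By Lemma~\ref{lem:id}, they are $x(t)=x(0)^{[e^{\pm t}]}$. Moreover, uniformly in $p$ as $\eps\to0$,
\[\tau(p)-p=\int_1^\beta v(p^{[s]})\frac{ds}{s}=\eps v(p)+o(\eps).\]

Summing the recursion for the corpus gives
\[x_k=x_j+\sum_{j\le i<k}\gamma_i(q_i-p_i)+\sum_{j\le i<k}\gamma_i(p_i-x_i)+A'_j-A'_k .\]
By (1), $\norm{p_i-x_i}\le C\eps^2\Lambda^2+\sqrt{2\Psi_i}$, which is at most $\eta$ for small $\delta$. Since $\sum_{j\le i<k}\gamma_i\le|\eps|^{-1}\log M$, the second sum has norm at most $C|\eps|\Lambda^2\log M+C\sqrt{\Psi_j}$. By uniform continuity of $v$, it follows that
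\[x_k=x_j+\eps\sum_{j\le i<k}\gamma_i\,v(x_i)+o(1)\]
uniformly as $\delta\to0$. Measure time by $|\eps|\sum_{j\le i<k}\gamma_i=|\eps|\log(k/j)+o(1)$. By the Arzel\`a--Ascoli theorem, any sequence of such paths with $\delta\to0$ and constant $\sgn\eps$ has a subsequence that converges uniformly to a solution of $\dot x=\sgn(\eps)v(x)$. By uniqueness, $\norm{x_k-x_j^{[(k/j)^\eps]}}\to0$ uniformly. Uniform continuity of tempering lets us replace $x$ by $p$, which proves $(*)$.
\end{proof}

Part (1) turns the accuracy hypothesis of~\cite{marchi24} into a conclusion. A network that fits human data badly still comes to fit its own corpus, because the corpus moves towards what the network can express. Part (2) says that, after this transient, the architecture no longer matters to leading order. Growing the corpus by a factor $r$ acts as sampling at temperature $r^{1-1/T}$.

\subsection{A small token-level bias leads to heat death}
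Theorem~\ref{thm:compound} covers bounded stretches of rescaled time. To reach the limit we need two more lemmas. The first is a standard kind of statement about pseudo-orbits (see~\cite{benaim}), and brings the process near a dead state. The second shows that a suitable free energy decreases there.

\begin{lemma}\label{lem:pseudo}
Fix a positive $s\ne1$. For each $\eta>0$ there is $\delta>0$ such that every sequence in $\Delta^n$ with $\norm{z_{i+1}-z_i^{[s]}}\le\delta$ for all $i$ eventually stays within $\eta$ of a single dead state.
\end{lemma}
\begin{proof}
First let $L=1$ and $W=\sgn(s-1)H$. Then $W(z^{[s]})<W(z)$ unless $z$ is flat, because $\partial_sH(z^{[s]})=-s\operatorname{Var}_{z^{[s]}}(\log z)$. We may take $\eta$ and $\delta$ so small that no step joins the $\eta$-balls around two different flat vectors.

Let $\kappa>0$ be smaller than all gaps between distinct values of $W$ on $\D$, and smaller than $W(z)-W(z^{[s]})$ whenever $\dist(z,\D)\ge\eta$. Choose $\rho<\eta$ such that $W$ is within $\kappa/4$ of $W(u)$ on the $\rho$-ball around each $u\in\D$. For small $\delta$, every step raises $W$ by at most $\kappa/8$. A step from outside the $\rho$-balls lowers $W$ by a fixed amount, and a step from outside the $\eta$-balls lowers it by at least $7\kappa/8$.

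The $\rho$-balls are thus visited infinitely often. Suppose that consecutive visits are to the balls around $u$ and $u'$. Then $W(u')\le W(u)+5\kappa/8$, so $W(u')\le W(u)$. If the sequence left the $\eta$-balls in between, then $W(u')<W(u)$. This can happen only finitely often, which proves the case $L=1$.

For $L>1$ we use induction. The marginals of $z_i$ on the first $L-1$ tokens satisfy the same hypothesis. So they eventually stay within $\min(\eta/2,1/(2n))$ of a dead state $u'$ of length $L-1$. For each string $c$ in the support of $u'$, we then have $z_i(c)\ge1/(2n)$. Hence the conditionals $(z_i)_c$ satisfy the hypothesis with $4n\delta$ in place of $\delta$, and eventually stay within $\eta/2$ of a flat vector $u_c$. Extending $u'$ by these $u_c$ gives the required dead state.
\end{proof}

\begin{lemma}\label{lem:local}
Let $u\in\D$ and $b(y)=\sum_{t:\,u(y_{<t})>0}H(u_{y_{<t}})$. There is $\rho>0$ such that, if $|\eps|\le\rho$ and both $x\in\Delta^n$ and the positive model $p$ are within $\rho$ of $u$, then $q=\tau(p)$ satisfies
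\[\ip{q-x}{\eps(b_p-b)}\le\tfrac12\KL{x}{q}+|\ip{x}{S_p}|.\]
\end{lemma}
\begin{proof}
We begin with one token. Let $\eps\to0$, and let a positive $\theta\in\Delta^V$ tend to the uniform vector on a set $A$. Put $\theta'=\theta^{[\beta]}$ and $\sigma^2=\sum_i(\sqrt{\theta_i}-\sqrt{\theta'_i})^2\le\KL{\theta}{\theta'}$. We claim that
\begin{equation}\label{eq:one}
\eps^2\theta(A^c)=o(\sigma^2),\qquad \eps\,(H_\beta(\theta)-\log|A|)=o(\sigma).
\end{equation}
Write $\theta_i'=\theta_ie^{\eps d_i}$ with $d_i=\log\theta_i+H_\beta(\theta)$. Since $H_2\le H_\beta\le H_{1/2}$, we have $H_\beta(\theta)\to\log|A|$. So $d_i\to0$ on $A$ and $d_i\to-\infty$ off $A$. The bound $\sigma^2\ge c\sum_i\theta_i\min(\eps^2d_i^2,1)$ gives the first half of~\eqref{eq:one}, and also $\eps d_i=O(\sigma)$ on $A$. Next,
\[\Big|\sum_{i\in A}\theta_i(e^{\eps d_i}-1)\Big|=|\theta(A^c)-\theta'(A^c)|\le\sigma\big(\sqrt{\theta(A^c)}+\sqrt{\theta'(A^c)}\big)=o(\sigma).\]
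As $\theta_i\to1/|A|$ on $A$, it follows that $\sum_{i\in A}\eps d_i=o(\sigma)$. Finally, the identity $\sum_{i\in A}e^{d_i}=e^{H_\beta(\theta)}\theta(A)$ gives
\[H_\beta(\theta)-\log|A|=\frac1{|A|}\sum_{i\in A}d_i+O\Big(\max_{i\in A}d_i^2+\theta(A^c)\Big).\]
After multiplication by $\eps$, each term is $o(\sigma)$. This proves~\eqref{eq:one}.

Now let $\rho\to0$, and write $g=\eps(b_p-b)$, $K=\KL{x}{q}$, $D=\KL{x}{p}$ and $R=\ip{x}{r_p}$. If $u(c)>0$, then $p_c\to u_c$ and $x(c)\ge1/(2n)$, so $\KL{p_c}{q_c}\le2nR$. Apply~\eqref{eq:one} at each such context, and let $B$ be the complement of the support of $u$. We obtain $g^2=o(R)$ outside $B$, and $\eps^2p(B)=o(R)$. Since $|g|\le|\eps|\Lambda$ everywhere and $x(B)\le2p(B)+2D$, it follows that $\ip{x}{g^2}=o(D+R)$.

The decomposition $q-x=(\sqrt q-\sqrt x)^2+2\sqrt x(\sqrt q-\sqrt x)$ now gives
\[\ip{q-x}{g}\le|\eps|\Lambda K+2\sqrt{K\ip{x}{g^2}}=o(K+D+R).\]
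By~\eqref{eq:pyth}, $D+R=K+\eps\ip{x}{S_p}$, and the lemma follows.
\end{proof}

Say that $y$ is the \emph{greedy output of $p$ with margin $\eta$} if, for each $t$, the token $y_t$ is more probable under $p_{y_{<t}}$ than every other token by at least $\eta$.

\begin{theorem}\label{thm:token}
There is $\eps_0=\eps_0(V,L)>0$ such that, if $0<|\eps|\le\eps_0$, then for every network and every initial corpus, $x_k$ and $p_k$ converge a.s.\ to the same dead state $u$.

Further, for each $\eta>0$ there is $\delta=\delta(V,L,a,\eta)>0$ such that, if $|\eps|\le\delta$ and $j\ge\ell/\delta$, the following hold outside an event of probability at most $\eta$:
\begin{enumerate}
\item If $T>1$ and $\min_yp_j(y)\ge\eta$, then $u$ is uniform on all of $\Y$.
\item If $T<1$ and $p_j$ has a greedy output $y$ with margin $\eta$, then $u=\mathbf 1_y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\rho$ for which Lemma~\ref{lem:local} holds at every dead state. Choose $\eta'$ such that $\norm{z^{[s]}-u}\le\rho/3$ whenever $u\in\D$, $\norm{z-u}\le\eta'$ and $s\in[1/3,3]$. Let $\delta'$ be given by Lemma~\ref{lem:pseudo} for $\eta'$ and both $s=2^{\pm1}$. Let $\eps_0\le\rho$ be small enough for $(*)$ to hold with $M=3$ and accuracy $\min(\delta'/2,\rho/3)$.

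Put $k_i=\lceil2^{i/|\eps|}\rceil$, so that $(k_{i+1}/k_i)^\eps\to2^{\pm1}$. Since $\Psi_k\to0$ a.s., $(*)$ shows that a tail of the sequence $p_{k_i}$ satisfies the hypothesis of Lemma~\ref{lem:pseudo}. So it eventually stays within $\eta'$ of some $u\in\D$. Applying $(*)$ at the intermediate times, $p_k$ and $x_k$ eventually stay within $\rho$ of $u$.

For each $u\in\D$ and $j\ge\ell$, let $N_{u,j}$ be the first $k\ge j$ at which $x_k$ or $p_k$ is farther than $\rho$ from $u$. We have shown that a.s.\ one of these countably many stopping times is infinite. By Lemma~\ref{lem:local} and calibration, \eqref{eq:leak} holds for $j\le k<N_{u,j}$, with the function $b$ attached to $u$. Lemma~\ref{lem:free} gives the convergence.

For the last two claims we may assume $\eta\le1/(2n)$. Let $u^*$ be one of the finitely many asserted limits, and let $\mathcal K$ be the set of vectors satisfying the corresponding hypothesis on $p_j$. Then $\mathcal K$ contains a closed ball around $u^*$ that holds no other dead state. Also $z^{[s]}\to u^*$ uniformly on $\mathcal K$ as $s^{\sgn\eps}\to\infty$. Choose $M>1$ such that $z^{[s]}$ lies in the ball of half the radius whenever $z\in\mathcal K$ and $s^{\sgn\eps}\ge M$.

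Put $j_0=j$ and $j_{i+1}=\lceil M^{1/|\eps|}j_i\rceil$. If $p_j\in\mathcal K$ and $|\eps|$ and $\Psi_j$ are small, then $(*)$, with $2M$ in place of $M$, shows by induction that $p_{j_i}$ lies in the ball for all $i\ge1$. Hence $u=u^*$. By Markov's inequality, $\Psi_j$ is small enough with probability at least $1-\eta$.
\end{proof}

These are the two fates described in~\cite{marchi24}, now for every autoregressive network. A slightly hot sampler ends in uniformly random strings. A slightly cold sampler ends in a single string, which can be predicted by greedy decoding of an earlier model.

\subsection{Long outputs allow perpetual motion}
The window in Theorem~\ref{thm:token} depends on the length of the outputs. The next theorem shows that no window works for all lengths, and that the only way to escape is never to settle.

\begin{theorem}\label{thm:motion}
Fix any $T\ne1$.
\begin{enumerate}
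\item For all $V$ and $L$ and every network, a.s.\ either $p_k$ converges to a dead state or it does not converge.
\item There are a length $L$, a network on two tokens that is closed under scaling of the logits, a distribution $h$, and $\eta>0$ with the following property. Draw the initial corpus independently from $h$, and let $p_k$ be a global maximizer of the likelihood whenever one exists. Then, with probability tending to one as $\ell\to\infty$, a maximizer exists at every step and
\[\dist(x_k,\D)\ge\eta\quad\text{and}\quad\dist(p_k,\D)\ge\eta\qquad\text{for all }k\ge\ell.\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Suppose that $p_k\to p$. Then $q_k\to q=\tau(p)$, and $x_k\to q$ by the law of large numbers. Since $q_k\le n^{|\eps|}p_k^\beta$, the variables $-\log p_k(Y_{k+1})$ have bounded conditional variances, and their conditional means tend to $H(q,p)$. Summing~\eqref{eq:loss} gives $\limsup H(x_k,p_k)\le H(q,p)$, and Fatou's lemma gives the matching lower bound. The mean predictive entropy $\sum_cx_k(c)H((p_k)_c)$ tends to $\sum_cq(c)H(p_c)$. So calibration yields $\ip{q}{S_p}=0$. By~\eqref{eq:ratio}, $\KL{q}{p}\le\eps\ip{q}{S_p}=0$. Hence $\tau(p)=p$, and $p$ is dead.

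(2) \emph{The network.} The tokens are $\pm1$. A token with logit $z$ equals $\pm1$ with probability $e^{\pm z}/(2\cosh z)$, so its mean is $\tanh z$. An output consists of a \emph{label} of $d$ tokens followed by $M$ pairs of tokens. Put $N=2^d$, $\alpha=(1,2)$ and $\alpha'=(1-\kappa,2+\kappa)$.

The models $p_{j,s}$ are indexed by a label $j\in\{\pm1\}^d$ and a scale $s>0$. The label tokens are independent with logits $sRj_1,\dots,sRj_d$. Given the label, the other tokens are independent. Each pair has logits $sT\alpha'$ if the label equals $j$, and logits $s\alpha$ otherwise. Note that $\tau(p_{j,s})=p_{j,\beta s}$. The constants $\kappa,d,R,M$ are chosen below.

For $x\in\Delta^n$, let $\pi_j$ be the probability of the label $j$. Let $m_j\in[-\pi_j,\pi_j]^2$ be the expectation of the average of the $M$ pairs times the indicator of the label $j$, and let $m=\sum_jm_j$. With $A(z)=\log(2\cosh z_1)+\log(2\cosh z_2)$, we have
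\begin{equation}\label{eq:expert}
\frac{H(x,p_{j,s})}M=A(s\alpha)-s\ip{\alpha}{m}+E_j(s)+\frac{G_j(s)}M,
\end{equation}
where $G_j$ is the loss on the label tokens and
\[E_j(s)=\pi_j\big(A(sT\alpha')-A(s\alpha)\big)-s\ip{T\alpha'-\alpha}{m_j}.\]
The function~\eqref{eq:expert} is convex in $s$, and $|E_j'(s)|\le6(1+T)\pi_j$.

\emph{The constants.} The functions $f(s)=\ip{\alpha}{\tanh(s\alpha)}$ and $\tilde f(s)=\ip{\alpha}{\tanh(s\alpha')}$ are increasing. They coincide at $\kappa=0$, where
\[\partial_\kappa\tilde f(s)=s\big(2\cosh^{-2}(2s)-\cosh^{-2}s\big).\]
This is positive for $s<s_0$ and negative for $s>s_0$, where $\cosh2s_0=\sqrt2\cosh s_0$. Since $A$ is strictly convex and $T\ne1$,
\[\Delta_0:=A(s_0T\alpha)-A(s_0\alpha)-s_0(T-1)\ip{\alpha}{\tanh(s_0\alpha)}>0.\]
Choose a short interval $I=[s_-,s_+]$ with $s_0$ in its interior, and then a small $\kappa>0$. We then have, for some $\gamma>0$ and all $s,s'\in I$,
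\begin{gather}
f(s_-)+2\gamma\le\tilde f(s')\le f(s_+)-2\gamma,\label{eq:trap}\\
\tfrac23\Delta_0\le A(sT\alpha')-A(s\alpha)-s\ip{T\alpha'-\alpha}{\tanh(s'\alpha')}\le\tfrac43\Delta_0.\label{eq:home}
\end{gather}
Next choose $d$ so that $N\ge30(1+T)/\gamma$.

Let $q^\circ_{j,s}$ be the law with label $j$ and independent tokens whose pairs have logits $s\alpha'$. Let $\mathcal C$ be the convex hull of these laws over all $j$ and $s\in I$. The marginals of $\mathcal C$ on the first $d+1$ tokens form a compact set that does not depend on $M$. This set contains no dead state, because the last of these tokens has conditional mean in $(0,1)$. Marginals of dead states are dead, so the distance between $\mathcal C$ and $\D$ is bounded below uniformly in $M$.

Let $\zeta\le1/N$ be small in terms of all the choices so far. Choose $R$ so that $\norm{\tau(p_{j,s})-q^\circ_{j,s}}\le\zeta$ on $I$. This distance is twice the probability of a label other than $j$, so it does not depend on $M$. Finally choose $M$ so that $|G_j|/M\le\zeta$ and $|G_j'|/M\le\zeta$ on $I$, for all $x$.

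\emph{The maximizer.} Call $x$ \emph{admissible} if $\dist(x,\mathcal C)\le2\zeta$ and $\max_j\pi_j\le5/N$. For $x\in\mathcal C$, the vector $m_j$ is $\pi_j$ times an average of vectors $\tanh(s'\alpha')$ with $s'\in I$. Also $\pi_j$ and the coordinates of $m_j$ and $m$ are $1$-Lipschitz in $x$. So the constants in $O(\zeta)$ below do not depend on $R$ or $M$.

Let $x$ be admissible. By~\eqref{eq:trap}, for every $j$ the derivative of~\eqref{eq:expert} is at most $-\gamma+O(\zeta)$ at $s_-$, and at least $\gamma-O(\zeta)$ at $s_+$. By convexity, a global minimizer $(j,s)$ of the loss exists, and every such minimizer has $s\in I$. Compare it with $(i,s)$, where $\pi_i\le1/N$. By~\eqref{eq:home}, $\frac23\Delta_0\pi_j\le\frac43\Delta_0/N+O(\zeta)$. Hence
\begin{equation}\label{eq:choice}
s\in I\qquad\text{and}\qquad\pi_j\le3/N.
\end{equation}

\emph{The loop.} Let $h=N^{-1}\sum_jq^\circ_{j,s_0}\in\mathcal C$, and put $q_t=h$ for $0\le t<\ell$. By Azuma's inequality, with probability tending to one,
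\[\Big\lVert\sum_{0\le t<k}(\mathbf 1_{Y_{t+1}}-q_t)\Big\rVert\le\frac{\zeta k}2\qquad\text{for all }k\ge\ell.\]
On this event, and for $\ell\ge N$, we show by induction that every $x_k$ is admissible. If the earlier ones are, then by~\eqref{eq:choice} each $q_t$ with $t<k$ is within $\zeta$ of $\mathcal C$. Since $\mathcal C$ is convex, $\dist(x_k,\mathcal C)\le2\zeta$.

Fix a label $i$, and let $k'$ be the last time in $[\ell,k]$ at which its share is at most $3/N$. Such a time exists, since the initial share is at most $1/N+\zeta$. For $k'<t<k$, \eqref{eq:choice} shows that the chosen model does not have index $i$, so $q_t$ gives the label $i$ probability at most $\zeta\le1/N$. The number of outputs with label $i$ at time $k$ is therefore at most
\[3k'/N+1+(k-k')/N+\zeta k\le5k/N.\]
This completes the induction.

For small $\zeta$, admissible vectors are bounded away from $\D$. So are the models $p_{j,s}$ with $s\in I$, which form a compact set of positive, non-uniform vectors.
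\end{proof}

In this example each model writes almost only under its own label, where its logits anticipate the temperature. That is also where it fits the corpus worst. As a label becomes common, the likelihood therefore switches to a model with a rarer label. The scale of the current model is set by the data under all the other labels, so the bias never compounds. By part (1) the motion never stops, and by Theorem~\ref{thm:death} nothing of this kind can happen when the temperature acts on the whole output.

\section{Conclusion}
Heat death does not depend on an accurate model. Training that decreases the loss and tunes the scale of the logits is enough to cause it in every network. This holds at every $T\ne1$ when the whole output is tempered, and at all $T\neq1$ close enough to $1$ when tokens are tempered one at a time. In the first case, a human-to-synthetic ratio of order $|1-T|\log n$ prevents degradation, and this order is optimal in the worst case. In the second case, the restriction on $T$ is necessary.

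Some questions remain. We treat only the softmax temperature, rather than the abstract class of~\cite{marchi24}. The constant $\eps_0(V,L)$ comes from compactness arguments and may be very small, and apart from~\eqref{eq:finite} our estimates need corpora that are large in terms of $n$. The network of Theorem~\ref{thm:motion} is built for the purpose, and we do not know whether architectures in common use can sustain such motion.

\end{document}
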